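# INSTANCE-OPTIMAL COSIMLA FOR Q-FUNCTIONS OF MDPS WITH LARGE STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

COSIMLA evaluates a Q-function by numerical linear algebra on a truncation set and by simulation outside it. We ask whether, on some Markov chain, a different method can be much better. When cost is the number of transition rows read, the answer is no, after two modifications: the truncation set is grown from simulated paths, and paths are abandoned by a square-root rule. Take any chain and any randomized algorithm that is told the chain in advance and reads $q$ rows, but must allow for unknown rewards and unknown absorbing states. Without being told the chain, the modified COSIMLA matches that algorithm's error, up to an absolute constant, with $O(q\log q)$ rows. This holds for every discount factor, and no method can remove the logarithm. We also obtain a formula for the optimal error and a guarantee for locally optimal policies.

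## 1 INTRODUCTION

Policy iteration for a Markov decision process (MDP) repeatedly calls for values of the Q-function. On a very large or infinite state space, each value must be computed from a small part of the model. Tang et al. (2024) do this with COSIMLA, the method of Zheng et al. (2022) and Glynn and Zheng (2023). They solve a linear system on a truncation set $B$ and simulate the chain from its first exit from $B$. They give informal advice on choosing $B$, but no lower bounds. A general algorithm may inspect any states in any order and adapt to what it sees, so it is not clear that this two-part design is the right one.

The closest optimality results that we know concern PageRank, where local computation is also combined with random walks (Wang et al. 2017; Bressan et al. 2023). Wang et al. (2024) prove matching worst-case bounds, and Thorup and Wang (2025) prove instance optimality up to polylogarithmic factors on a broad class of graphs. These two results treat a single target vertex at constant relative error, and they explore backward from the target. For MDPs with sampled transitions, Pananjady and Wainwright (2021) give instance-dependent bounds when every state is sampled. Belomestny (2026a, 2026b) gives worst-case bounds for one optimal value over classes of Lipschitz models. None of these determines the cost of one Q-value on a given infinite chain.

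In this work, we determine that cost for every chain, up to one logarithmic factor. Let $N_B$ be the number of distinct states outside $B$ that a path visits before it regenerates. The best error attainable with about $n$ rows is governed by

$$\Phi_n=\inf_{|B|\le n}\ \mathbb E\sqrt{\min\{1,N_B/n\}}. \tag{1}$$

A version of COSIMLA attains error $O(\Phi_n)$ with $O(n)$ rows and no prior knowledge of the chain. The main result is the converse. From an arbitrary accurate algorithm we extract a good truncation set, namely the states that the algorithm is likely to read on a suitable random input. The law of that input is obtained from Brouwer's fixed point theorem.

Section 2 defines the cost model and the benchmark. Section 3 gives the algorithm. Section 4 establishes its optimality and shows that the logarithm is necessary. Section 5 treats chains with boundedly many successors and locally optimal policies, and Section 6 concludes. Proofs are in Appendix A.

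## 2 PROBLEM SETTING FOR Q-FUNCTION EVALUATION

Consider an MDP with a countable state space $S$, a finite action set $A$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Each state-action pair has finitely many successors. Write $H=1/(1-\gamma)$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Fix a policy $\pi$, and let $P$ and $r$ be its transition matrix and reward vector. Let $(X_t)$ be the chain started at a state $o$. Let $\tau$ be independent of it, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. We call $X_0,\dots,X_\tau$ a *path*, and say that it regenerates after time $\tau$. As in Fox and Glynn (1989), the normalized value is

$$v=(1-\gamma)V^\pi(o)=\mathbb E\,r(X_\tau).$$

To evaluate a Q-function, take $o$ to be an extra state with row $P(\cdot|x,a)$ and reward $r(x,a)$. Then $v=(1-\gamma)Q^\pi(x,a)$.

The *range* of the path is $R=\{X_0,\dots,X_\tau\}$, ordered by time of first visit. For $B\subset S$, put

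$$N_B=|R\setminus B|,\qquad \kappa_B=\mathbb P(N_B\ge1),\qquad v_B=\mathbb E[r(X_\tau);N_B=0].$$

Define $\Phi_n(P)$ by (1). It depends on $(P,o,\gamma)$ but not on $r$.

A *query* at a state $y$ returns $r(y)$ and the row $P(y,\cdot)$. The cost of an algorithm is its expected number of queries.

On a single known input, an algorithm can simply print the answer, so a chain-by-chain benchmark must leave something unknown. Unknown rewards are not enough. An algorithm that trusts $P$ can sample $X_\tau$ without reading any rows, and a method that must discover the chain cannot imitate this. We therefore also require the competitor to check that the chain really continues.

**Definition 1** For $D\subset S$, let $P^D$ be $P$ with the states of $D$ made absorbing. Let $\mathcal N(P)$ consist of all inputs $(P^D,r)$ with $D\subset S$ and $r:S\to[0,1]$. For an integer $q\ge1$, set

$$e_q(P)=\inf_{\hat v}\ \sup_{\mathcal N(P)}\ \mathbb E|\hat v-v|.$$

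The infimum is over randomized adaptive algorithms with cost at most $q$ on every input in $\mathcal N(P)$. They may depend on $(P,o,\gamma)$, query any state, and use unlimited computation.

Making states absorbing only shortens the range. Hence $\Phi_n(P^D)\le\Phi_n(P)$, and in this sense $P$ is the hardest chain in its own class.

## 3 COSIMLA WITH A SELF-GROWN TRUNCATION SET

### 3.1 Probes

Suppose that a finite set $B\ni o$ has been queried. Let $P_B$ be the restriction of $P$ to $B$, and let $g$ be row $o$ of $(I-\gamma P_B)^{-1}$. Then $v_B=(1-\gamma)\sum_{y\in B}g(y)r(y)$. The path first leaves $B$ at $z\notin B$ with probability $\gamma\sum_{y\in B}g(y)P(y,z)$, and these probabilities sum to $\kappa_B$. So, as in COSIMLA, a path conditioned on leaving $B$ can be started directly at its exit state. For $B=\emptyset$ the exit state is $o$.

Fix an integer $n\ge1$, and let $L\in\{1,\dots,n\}$ have the law

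$$\mathbb P(L\ge\ell)=\ell^{-1/2},\qquad 1\le \ell\le n.$$

A *probe from $B$* draws $L$ and, independently, a path conditioned on $N_B\ge1$. It queries the first $\min\{N_B,L\}$ distinct states of the path outside $B$, and abandons the path if it reaches another one. The probe returns the set $\Delta$ of queried states and the score

$$Z=\sqrt{N_B}\;r(X_\tau)\,\mathbf 1\{N_B\le L\}.$$

This is Russian roulette, or randomized truncation as in Rhee and Glynn (2015). Here the clock counts distinct states outside $B$, and one law for $L$ serves all chains.

### 3.2 The Algorithm

**Algorithm 1: COSIMLA with a Self-Grown Truncation Set**

*Input:* $o$, $\gamma$ and $n$.

1. Set $B=\emptyset$. While $|B|<4n$ and $\kappa_B>0$, run a probe from $B$ and replace $B$ by $B\cup\Delta$.
2. Keep $B$ fixed from now on. Compute $v_B$ and $\kappa_B$. If $\kappa_B=0$, output $v_B$.
3. Run independent probes until their sizes $|\Delta|$ sum to at least $2n$. Let $k$ be their number.
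4. Run $k$ fresh independent probes, with scores $Z_1,\dots,Z_k$.

*Output:* $\hat v=v_B+\kappa_B\,(Z_1+\dots+Z_k)/k$.

**Theorem 1** For every $(P,r,o,\gamma)$, Algorithm 1 has cost at most $11n$, and

$$\big(\mathbb E(\hat v-v)^2\big)^{1/2}\le44\,\Phi_n(P).$$

With $L\equiv1$, Step 1 would be the growth model of Diaconis and Fulton (1991). Křetínský and Meggendorfer (2020) also use sampled paths to find sets that are rarely left. Our analysis charges added states to an optimal set, in the spirit of Pitt (1985).

**Remark 1** Suppose that each state has at most $M$ successors. The inverse on $B\cup\Delta$ can be updated by bordering after each query. One of its rows gives the law of the next new state or the final state of the path. Algorithm 1 therefore takes $O(n^3+n^2M)$ expected arithmetic operations, whatever the value of $\gamma$.

**Remark 2** The roulette matters. Let $o$ move uniformly to one of a very large number of branches. A fraction $H^{-1/2}$ of them are disjoint infinite rays. The others are absorbing states, half with reward $0$ and half with reward $1$. Then $\Phi_n\le3/\sqrt n$, so Algorithm 1 reaches error $\varepsilon$ at cost $O(\varepsilon^{-2})$. For large $H$, a complete path reads order $\sqrt H$ rows on average, and a set much smaller than the number of branches removes almost none of its variance. Without roulette, the cost is therefore of order $\sqrt H\,\varepsilon^{-2}$.

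## 4 OPTIMALITY ON EVERY MARKOV CHAIN

Put $\Lambda=\lceil2+\log\min\{q,H\}\rceil$.

**Theorem 2** For every $(P,o,\gamma)$ and every $q\ge1$,

$$\Phi_{8q\Lambda}(P)\le384\,e_q(P), \tag{2}$$

and

$$\inf_{|B|\le8q}\ \max_{1\le\ell\le q}\ \sqrt{\ell/q}\ \,\mathbb P(N_B\ge\ell)\le768\,e_q(P). \tag{3}$$

The case $\ell=1$ of (3) says that no algorithm gains more than a factor of order $\sqrt q$ over the exit probability of the best truncation set of size $8q$. Combining (2) with Theorem 1 gives the main result.

**Corollary 3 (Instance optimality)** For every $(P,r,o,\gamma)$ and every $q\ge1$, Algorithm 1 with $n=8q\Lambda$ has cost at most $88q\Lambda$ and root mean square error at most $C\,e_q(P)$. Moreover, for $q\ge11$,

$$\tfrac1{384}\,\Phi_{8q\Lambda}(P)\ \le\ e_q(P)\ \le\ 44\,\Phi_{\lfloor q/11\rfloor}(P).$$

The last inequality uses $\Phi_n(P^D)\le\Phi_n(P)$. No recurrence, mixing or growth condition is assumed. The next theorem shows that the factor $\log q$ is the exact price of not knowing the chain.

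**Theorem 4** Let $n\ge q\ge16$ and $H\ge q^2$. Consider any algorithm that is not told the chain and has cost at most $n$ on every input with state space $\{0,1,2,\dots\}$. There is an input $(P,r)$ for which

$$e_q(P)\le C\sqrt{\frac{\log q}{q}}\qquad\text{and}\qquad\mathbb E|\hat v-v|\ge c\,\frac{\log q}{\sqrt n}.$$

In particular, attaining error $O(e_q(P))$ on all chains requires $n=\Omega(q\log q)$.

## 5 BOUNDED TRANSFER AND LOCALLY OPTIMAL POLICIES

Remark 1 of Tang et al. (2024) singles out chains in which each state has at most $M$ successors. For the worst case over this class, no logarithm is lost.

**Corollary 5** Let $M\ge2$, $\gamma\ge1/2$, $q\ge H$ and $\alpha=\log(1/\gamma)/\log M$. Over all chains with at most $M$ successors per state,

$$c\sqrt H\,q^{-1/2-\alpha}\le\sup_Pe_q(P)\le C\sqrt H\,q^{-1/2-\alpha}.$$

Algorithm 1 attains the upper bound at cost $O(q)$.

We now turn to control, with $|A|\ge2$. Fix a policy $\pi_0$ and a finite nonempty set $S_0$. Let $\Pi$ be the set of deterministic stationary policies that agree with $\pi_0$ outside $S_0$. The local policy iteration of Tang et al. (2024) seeks the locally optimal policy $\tilde\pi_*$, which maximizes the value over $\Pi$ at all states simultaneously. The standard bound for approximate policy iteration multiplies the evaluation error by $2\gamma H^2$ (Bertsekas and Tsitsiklis 1996). In terms of queries, no such loss is needed on any instance.

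A query now returns the reward and row of a state-action pair. Let $d=|S_0||A|$, and let $\bar e_q$ be the maximum of $e_q(P^\pi)$ over $\pi\in\Pi$ and starting states in $S_0$.

**Theorem 6** There is an algorithm that is given $(S_0,A,\pi_0,\gamma,q)$, has cost $O(d^5q\Lambda)$, and returns $\hat\pi\in\Pi$ such that, with probability at least $2/3$,

$$(1-\gamma)\,\|V^{\tilde\pi_*}-V^{\hat\pi}\|_\infty\le C\,\bar e_q.$$

**Remark 3** Theorem 6 bounds queries only. Its algorithm enumerates $\Pi$, and we do not claim that the power of $d$ is optimal.

## 6 CONCLUSION

With a self-grown truncation set and square-root roulette, COSIMLA matches the benchmark of Definition 1 on every Markov chain. It loses a constant factor in error and a logarithmic factor in queries, and the logarithm is unavoidable. The results are theoretical, and the constants have not been optimized. It remains open whether the arithmetic cost can be made nearly linear in the number of queries, and whether Theorem 6 can be achieved in polynomial time.

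## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

For an integer $j\ge0$, let $\psi(j)=\mathbb E\min\{j,L\}=\sum_{\ell=1}^{j\wedge n}\ell^{-1/2}$. Then $\sqrt{j\wedge n}\le\psi(j)\le2\sqrt{j\wedge n}$. Put $\mu(B)=\mathbb E\psi(N_B)$, which does not increase as $B$ grows. A probe from $B$ satisfies

$$\kappa_B\,\mathbb E|\Delta|=\mu(B),\qquad \kappa_B\,\mathbb EZ=\mathbb E[r(X_\tau);1\le N_B\le n],\qquad \kappa_B\,\mathbb EZ^2\le\mu(B). \tag{4}$$

*The truncation set.* Fix $B^*$ with $|B^*|\le n$, and write $\mu^*=\mu(B^*)$. Fix $\lambda\ge8$ and put $\theta=\log(1+\lambda/2)>1$.

Consider a round of Step 1 that begins with $\mu(B)>\lambda\mu^*$. Since $|\Delta\setminus B^*|\le\min\{N_{B^*},L\}$,

$$\mathbb E|\Delta\setminus B^*|\le\mu^*/\kappa_B\le\mathbb E|\Delta|/\lambda.$$

The numbers $x=|\Delta\setminus B^*|/n$ and $t=|\Delta|/n$ lie in $[0,1]$, so

$$e^{\theta x-t}\le e^{-t}+e^{\theta x}-1\le1-t/2+\lambda x/2.$$

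The right side has mean at most $1$. Hence $\exp\{(\theta|B\setminus B^*|-|B|)/n\}$ is a supermartingale started at $1$, when stopped as soon as $\mu(B)\le\lambda\mu^*$ or Step 1 ends.

Suppose that the final set has $\mu(B)>\lambda\mu^*$. Then the process was not stopped early, and $\kappa_B>0$, so $|B|\ge4n$. The exponent is then at least $(\theta-1)|B|/n-\theta\ge3\theta-4$. Markov's inequality gives

$$\mathbb P(\mu(B)>\lambda\mu^*)\le e^{4-3\theta}\le(8/\lambda)^3.$$

Integrating this tail bound yields

$$\mathbb E\,\mu(B)^2\le192\,(\mu^*)^2. \tag{5}$$

If $\mu^*=0$, (5) follows by letting $\lambda\to\infty$.

*The estimate.* Condition on the final $B$. If $\kappa_B=0$, the output is exact. Otherwise, let $\zeta_1,\zeta_2,\ldots\in[1,n]$ be the independent probe sizes in Step 3, with mean $m=\mu(B)/\kappa_B$.

If $k\le j$, then $T=\zeta_1+\dots+\zeta_j\ge2n$. In that case the sum of $\zeta_i\zeta_{i'}$ over ordered pairs of distinct indices $i,i'\le j$ is at least $T(T-n)\ge2n^2$. Thus $\mathbb P(k\le j)\le j^2m^2/(2n^2)$, and

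$$\mathbb E[1/k]\le\int_0^\infty\min\Big\{1,\frac{m^2}{2n^2t^2}\Big\}\,dt=\frac{\sqrt2\,m}{n}.$$

Given $B$ and $k$, (4) shows that $\hat v$ has variance at most $\kappa_B\mu(B)/k$. Its absolute bias is at most $\mathbb P(N_B>n)\le\mu(B)/\sqrt n$. Therefore

$$\mathbb E[(\hat v-v)^2\mid B]\le(1+\sqrt2)\,\mu(B)^2/n.$$

Apply (5) and use $\inf_{B^*}\mu^*\le2\sqrt n\,\Phi_n$. The mean square error is at most $768(1+\sqrt2)\Phi_n^2\le(44\Phi_n)^2$.

*The cost.* Steps 1 and 3 make at most $5n$ and $3n$ queries. Given $B$, Step 4 makes $m\,\mathbb Ek\le3n$ expected queries, by Wald's identity. □

**Remark 4** This proof does not use the Markov property. It applies to any randomized program that makes queries, halts almost surely, and outputs a number in $[0,1]$. One takes $R$ to be the set of states queried and replaces $r(X_\tau)$ by the output. The answers on $B$ still determine $v_B$, $\kappa_B$, and the law of the run up to its first query outside $B$. For a vector output, one execution of Algorithm 1 gives the bound for every coordinate.

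### A.2 Proof of Theorem 2

We use the method of random inputs, which goes back to Bakhvalov (1959). The new ingredient is the choice of the input law in (9).

*Two facts about a hidden sign.* Let $\sigma$ be uniform on $\{-1,1\}$. Given $\sigma$, an algorithm adaptively observes independent variables $\xi\in\{-1,0,1\}$. Each has its own parameters $0\le\delta\le p/2$, with $\mathbb P(\xi=\pm1\mid\sigma)=(p\pm\sigma\delta)/2$.

The posterior mean $\bar\sigma$ of $\sigma$ is a martingale started at $0$. Observing $\xi=0$ leaves it unchanged. Observing $\xi=\pm1$ changes it by $\pm\delta(1-\bar\sigma^2)/(p\pm\bar\sigma\delta)$, which has absolute value at most $2\delta/p$. So, reading $0/0$ as $0$,

$$\text{each increment of }\bar\sigma\text{ has conditional second moment at most }4\delta^2/p. \tag{6}$$

Next, let $\mathcal T$ be the final transcript, including the algorithm's random seed, and let $G=\{|\mathbb E[\sigma\mid\mathcal T]|\le1/2\}$. Suppose that $\mathbb E[v\mid\sigma,\mathcal T]=a+\sigma\Gamma/2$, where $a$ and $\Gamma\ge0$ are functions of $\mathcal T$. On $G$, each sign has posterior probability at least $1/4$. Jensen's inequality and the triangle inequality give

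$$\mathbb E|\hat v-v|\ge\tfrac14\,\mathbb E[\Gamma;G]. \tag{7}$$

*A family of random inputs.* Fix an algorithm with cost at most $q$ and mean absolute error at most $\varepsilon$ throughout $\mathcal N(P)$. Fix a finite set $F\subset S$, and put $\beta=1/(8\sqrt q)$. For $w\in[0,1/2]^F$, extended by zero outside $F$, set

$$p(y)=w(y)^2+2\beta w(y),\qquad\delta(y)=\beta w(y).$$

Draw $\sigma$ and variables $\xi_y$ with these parameters. Call $y$ *marked* if $\xi_y\ne0$. The input makes the marked states absorbing and has rewards $r(y)=(1+\xi_y)/2$. A query at $y$ reveals exactly $\xi_y$.

Let $K$ be the set of states queried, and put $\rho(y)=\mathbb P(y\in K)$. There are finitely many possible inputs, so $\rho(y)$ is a polynomial in $w$. Also $\sum_y\rho(y)\le q$.

From now on, $R$ is the range of a path of the unmodified chain $P$, independent of the input and the algorithm. With a subscript indicating the starting state, define

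$$h(y,z)=\mathbb P_y(z\in R),\qquad u(y)=\sum_zh(y,z)w(z). \tag{8}$$

Since $h(y,y)=1$ and $\mathbb E_y|R|\le H$, we have $w(y)\le u(y)\le H/2$.

*The fixed point.* We want as many marks as possible, subject to two constraints. They must avoid states that the algorithm is likely to read, and they must not block too many later marks.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,1]$. Consider the equations

$$w(y)=\chi(\rho(y))\,\min\Big\{\frac12,\Big(\frac1{4u(y)}-2\beta\Big)_+\Big\},\qquad y\in F, \tag{9}$$

where the minimum is $1/2$ if $u(y)=0$. The right side is a continuous map of $[0,1/2]^F$ into itself. By Brouwer's theorem there is a solution, which we fix. Put

$$B=\{y\in F:\rho(y)>1/8\},$$

so that $|B|\le8q$. The solution has two properties.

- **(i)** If $w(y)>0$, then $\rho(y)\le1/4$ and $p(y)u(y)\le w(y)/4$.
- **(ii)** If $y\in F\setminus B$ and $u(y)\le\sqrt q/2$, then $u(y)\ge1/4$ and $8w(y)u(y)\ge1$.

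Property (i) is immediate from (9). Under the hypothesis of (ii), $2\beta\le1/(8u(y))$, so $w(y)\ge\min\{1/2,1/(8u(y))\}$. If $u(y)<1/4$, this gives $w(y)=1/2>u(y)$, which is impossible. Property (ii) follows.

*An upper bound on $u(o)$.* Let $E_y$ be the event that $y\in R$ and no earlier state of $R$ is marked. The modified path is absorbed at its first marked state, so

$$v=\frac12+\frac12\sum_y\xi_y\,\mathbb P(E_y\mid\xi).$$

Given $(\sigma,\mathcal T)$, the unqueried variables are independent and keep their laws given $\sigma$. The event $E_y$ does not involve $\xi_y$, and the laws of the variables $|\xi_z|$ do not depend on $\sigma$. Thus (7) applies with

$$\Gamma=\beta\sum_{y\notin K}w(y)\,\mathbb P(E_y\mid\mathcal T).$$

Since $\delta(y)^2\le\beta^2p(y)$, (6) bounds the second moment of the final posterior mean by $4\beta^2q=1/16$. Hence $\mathbb P(G^c)\le1/4$. By (i), $\mathbb P(G,\,y\notin K)\ge1/2$ whenever $w(y)>0$.

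By the strong Markov property, the probability that $z$ and $y$ both lie in $R$, in that order, is at most $h(o,z)h(z,y)$. A union bound over the marked state $z$ gives, for $w(y)>0$,

$$\mathbb P(G,\,y\notin K,\,E_y)\ge\tfrac12h(o,y)-\sum_zp(z)h(o,z)h(z,y).$$

Multiply by $w(y)$, sum over $y$, and use (i):

$$\beta^{-1}\,\mathbb E[\Gamma;G]\ge\tfrac12u(o)-\sum_zh(o,z)p(z)u(z)\ge\tfrac14u(o).$$

By (7), $\varepsilon\ge\beta u(o)/16$. That is,

$$u(o)\le128\,\varepsilon\sqrt q. \tag{10}$$

*From $u(o)$ to the range.* Let $W=\sum_{y\in R}w(y)$ and $U=\max_{y\in R}u(y)$. Then $\mathbb EW=u(o)$. Applying the strong Markov property at the first visit to $\{u\ge t\}$ gives $\mathbb EW\ge t\,\mathbb P(U\ge t)$. Hence

$$\mathbb P(U\ge t)\le u(o)/t,\qquad t>0. \tag{11}$$

Put $b=\min\{\sqrt q,H\}/2$ and $\tilde U=U\,\mathbf 1\{1/4\le U\le b\}$. By (11),

$$\mathbb E\tilde U\le\tfrac14\mathbb P(U\ge\tfrac14)+\int_{1/4}^b\frac{u(o)}t\,dt\le(1+\log4b)\,u(o)\le\Lambda\,u(o).$$

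On the event $\{R\subset F,\ U\le\sqrt q/2\}$, summing (ii) over $y\in R\setminus B$ gives

$$N_B\le8\,\tilde U\,W. \tag{12}$$

Take $n=8q\Lambda$. By (11), (12) and the Cauchy–Schwarz inequality,

$$\Phi_n\le\mathbb P(R\not\subset F)+\frac{2u(o)}{\sqrt q}+\sqrt{\frac{8\,\mathbb E\tilde U\,\mathbb EW}{n}}\le\mathbb P(R\not\subset F)+\frac{3u(o)}{\sqrt q}.$$

Next let $1\le\ell\le q$. If $R\subset F$ and $N_B\ge\ell$, then (12) forces $U>\sqrt\ell/2$ or $W\ge\sqrt\ell/4$. Therefore

$$\mathbb P(N_B\ge\ell)\le\mathbb P(R\not\subset F)+6u(o)/\sqrt\ell.$$

Insert (10) in the last two displays. Since $R$ is almost surely finite, $\mathbb P(R\not\subset F)\to0$ as $F\uparrow S$. Letting $\varepsilon\downarrow e_q(P)$ proves (2) and (3). □

### A.3 Proof of Theorem 4

Let $J=\lfloor\log_4q\rfloor$. From $o$, the chain moves uniformly to the start of one of $16n$ disjoint *spines*. A spine has segments $j=1,\dots,J$, and segment $j$ is a deterministic path of $4^{j-1}$ states. Each segment has its own absorbing *leaf*. At the end of segment $j<J$, the chain moves to leaf $j$ or to the next segment, each with probability $1/2$. At the end of segment $J$ it moves to leaf $J$.

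Within a spine, the probability $\nu_j$ of ending at leaf $j$ satisfies $\nu_j\ge2^{-j}$ and $\sum_{j\ge i}\nu_j=2^{1-i}$. Absorption takes at most $q$ steps, so regeneration precedes it with probability at most $q/H\le1/q$.

*An algorithm that is told $P$.* Query $o$, and output its reward if it is absorbing. Otherwise, it suffices to estimate the expected reward at absorption, at an additional error of $1/q$.

Consider a spine with leaf rewards $r_j$. If its segments contain no absorbing state, its value is $\sum_j\nu_jr_j$. If the first absorbing state lies in segment $i$ and has reward $a$, the correction $\sum_{j\ge i}\nu_j(a-r_j)$ must be added.

Choose a uniform spine, draw $j$ from $\nu$, and record $r_j$. Draw $L'\le J$ with $\mathbb P(L'\ge i)=4^{1-i}$, and read segments $1,\dots,L'$. If the first absorbing state is found, in segment $i$, draw $j'$ from $\nu$ conditioned on $j'\ge i$ and add $2^{i-1}(a-r_{j'})$ to the record.

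This estimate is unbiased, and each of its two terms has second moment at most $1$. Its cost is at most $2+\sum_j4^{1-j}4^{j-1}=J+2$. Averaging $\lfloor(q-1)/(J+2)\rfloor$ copies gives $e_q(P)\le C\sqrt{J/q}$, however the states are named.

*An algorithm that is not told $P$.* Give $o$ the name $0$. Name the other states by a uniformly random injection into a large finite set of positive integers. Unused names are isolated absorbing states. A leaf of index $j$ has reward $(1+\xi)/2$, with $\xi$ drawn as in A.2 using

$$p=1,\qquad\delta_j=\frac{2^j}{64\sqrt n}.$$

All other rewards are $1/2$. For the analysis, include the naming in the transcript from the start. It is independent of $\sigma$ and the $\xi$'s.

Call a query *lucky* if it hits a segment or leaf state whose name appeared in no earlier answer. If the set of names is large enough, the first $8n$ queries include a lucky one with probability at most $1/8$. The algorithm makes more than $8n$ queries with probability at most $1/8$.

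Stop the run before its first lucky query or after $8n$ queries, whichever comes first. Until then, a leaf can be read only after its whole segment has been read. So $\sum4^j\le32n$, where the sum is over the distinct leaves read. By (6), the stopped posterior mean has second moment at most $4\cdot32/64^2=1/32$. It exceeds $1/2$ in absolute value with probability at most $1/8$.

Thus, with probability at least $5/8$, the algorithm halts within $8n$ queries and $G$ holds. At least half of the spines then have no leaf read. The quantity $\Gamma$ in (7) is the sum of $\delta_j\,\mathbb P(X_\tau=\text{leaf})$ over unread leaves. Since $\gamma^q\ge1/2$, on this event

$$\Gamma\ge\frac14\sum_{j=1}^J2^{-j}\delta_j=\frac{J}{256\sqrt n}.$$

By (7), the error averaged over the random input is at least $cJ/\sqrt n$. Some fixed input has at least this error. □

### A.4 Proof of Corollary 5

For the upper bound, let $k=\lfloor\log_Mn\rfloor$, and let $B$ consist of the states reachable in fewer than $k$ steps. Then $|B|\le M^k\le n$ and $N_B\le(\tau+1-k)_+$. By the memoryless property and Jensen's inequality,

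$$\Phi_n\le\gamma^k\sqrt{H/n}\le2\sqrt H\,n^{-1/2-\alpha}.$$

Apply Theorem 1 and Corollary 3 with $n=\lfloor q/11\rfloor$, noting that $\alpha\le1$. The case $q<11$ is absorbed in the constant.

For the lower bound, let $P$ move to a uniform child in the infinite $M$-ary tree. Let $|B|\le8q$, $k=\lceil\log_M(32q)\rceil$ and $\ell=\lceil H/2\rceil\le q$. For $t\ge k$ we have $\mathbb P(X_t\in B)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $\ell$ of the distinct states $X_k,\dots,X_{k+2\ell-1}$ lie outside $B$. Hence

$$\mathbb P(N_B\ge\ell)\ge\tfrac12\gamma^{k+2\ell-1}\ge\tfrac12(32q)^{-\alpha}\gamma^{H+2}\ge c\,q^{-\alpha},$$

because $\gamma^H\ge1/4$. Now apply (3). □

### A.5 Proof of Theorem 6

Let $n=8q\Lambda$ and $\phi=384\,\bar e_q$. By Theorem 2, $\Phi_n\le\phi$ for each $\pi\in\Pi$ and each starting state $s\in S_0$. If $|R|>2n$, then $N_B\ge n$ for every $|B|\le n$. So $\mathbb P(|R|>2n)\le\phi$ for each of these chains. The number of pairs $(\pi,s)$ is $|S_0||A|^{|S_0|}\le e^d$.

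*One program for all policies.* First query all $d$ pairs in $S_0\times A$. Give each pair $i=(s_i,a_i)$ an independent stack of independent excursions. An excursion starts at $s_i$ with action $a_i$, continues under $\pi_0$, and ends at regeneration or on its next arrival in $S_0$.

For each $(\pi,s)$, build a path whose $t$-th use of pair $i$ takes the $t$-th excursion of stack $i$. Each path has the correct law. This sharing of randomness follows Diaconis and Fulton (1991) and Ng and Jordan (2000).

The program follows these paths in a fixed order, cutting each one before its $(2n+1)$-st distinct state. It outputs $Y_{\pi,s}=r(X_\tau,\pi(X_\tau))$ for an uncut path, and $Y_{\pi,s}=0$ otherwise. Thus

$$|\mathbb EY_{\pi,s}-(1-\gamma)V^\pi(s)|\le\phi.$$

Let $R_i$ be the set of states outside $S_0$ read in stack $i$. Each path uses an initial portion of the stack, so $R_i$ is read by a single path and $|R_i|\le2n$. The range of the program is $\bigcup_iR_i$.

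*Bounding that range.* Among policies in $\Pi$ with $\pi(s_i)=a_i$, let $\pi_i$ maximize the expected number of visits to $s_i$ by a path started there. Call this maximum $g_i$. Fix $\phi'>\phi$. Choose $B_i$ with $|B_i|\le n$ such that the function

$$f_i(E)=\sqrt{\min\{n,|E\setminus B_i|\}}$$

satisfies $\mathbb Ef_i(R)\le\sqrt n\,\phi'$ for a path of $\pi_i$ from $s_i$. The function $f_i$ is monotone and subadditive. Divide stack $i$ into blocks of $k_i=\lceil g_i\rceil$ excursions.

A block can be generated by running independent paths of $\pi_i$ from $s_i$ until they contain $k_i$ visits to $s_i$. Each visit is the last of its path with probability $1/g_i$. The expected number of paths is therefore $1+(k_i-1)/g_i\le2$. Wald's identity gives $\mathbb Ef_i(\text{block})\le2\sqrt n\,\phi'$.

The number of uses of pair $i$ by any one path is stochastically dominated by a geometric variable with mean $g_i$. So that path enters block $j+1$ with probability at most $e^{-j}$. The expected number of blocks entered by some path is at most

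$$\sum_{j\ge0}\min\{1,e^{d-j}\}\le d+2\le3d.$$

Whether a block is entered depends only on earlier blocks and on other stacks. Hence $\mathbb Ef_i(R_i)\le6d\sqrt n\,\phi'$. With $B=\bigcup_iB_i$, and using $|R_i|\le2n$,

$$\mathbb E\sqrt{\Big|\bigcup_iR_i\setminus B\Big|}\le\sqrt2\sum_i\mathbb Ef_i(R_i)\le9d^2\sqrt n\,\phi'.$$

Since $|B|\le dn$ and $\phi'>\phi$ was arbitrary, the program has $\Phi_{\bar n}\le\phi$ for $\bar n=81d^4n$.

*Choosing the policy.* Apply Algorithm 1 to the program with parameter $\bar n$, as in Remark 4. By Chebyshev's inequality, each $\mathbb EY_{\pi,s}$ is estimated to within $88\phi$ with probability at least $3/4$. Take coordinatewise medians of $O(d)$ independent executions. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every estimate $\hat v^\pi(s)$ is within $\eta=89\phi$ of $(1-\gamma)V^\pi(s)$. The total cost is $O(d^5q\Lambda)$.

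Return a policy $\hat\pi$ that minimizes

$$\max_{s\in S_0}\Big(\max_{\pi'\in\Pi}\hat v^{\pi'}(s)-\hat v^\pi(s)\Big)$$

over $\pi\in\Pi$. This quantity is at most $2\eta$ for $\tilde\pi_*$, so the normalized loss of $\hat\pi$ is at most $4\eta$ on $S_0$. From any other state, the two policies agree until the path enters $S_0$. The same bound therefore holds on all of $S$. □
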